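\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{note}{Note}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\MA}{\mathbb{A}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CF}{\mathcal{F}}

\title{Lower Bounds on the Access Bandwidth of Long Degraded-Read-Friendly $(K+r,K,\ell)$-MDS Array Codes, Asymptotically Exact for Large $\ell=r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu et al.\ bounded the total access bandwidth of degraded-read-friendly MDS array codes of length $N$, with two parities and two symbols per node, from below by $\frac{10}{7}N^2-O(N)$. We treat $r$ parities and $\ell$ symbols per node. Codes and repair are linear, the field size is unrestricted, and $N\to\infty$ with $r$ and $\ell$ fixed. For all $r,\ell\ge2$, the optimal coefficient of $N^2$ is at least $1+\frac{(\ell-1)^2}{r\ell-1}$. For $\ell\le r$, it is at most $1+\frac{(\ell-1)^2}{r\ell-\ell}$. For $\ell=r$ and all sufficiently large $r$, it is exactly $2-\frac{5r-6}{4r^2-4r-1}$, an expression that equals $\frac{10}{7}$ at $r=2$. For every $\ell=r\ge2$, the optimal access bandwidth of the worst node is $(2-\frac1r+o(1))N$.
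\end{abstract}

\section{Preliminary}
\emph{Notation:}
\begin{itemize}
\item $r\ge2$ is the number of parities, $\ell\ge2$ is the number of symbols per node, and $N=K+r$.
\item $n\triangleq\ell-1$, $[k]\triangleq\{1,\ldots,k\}$, and $x^+\triangleq\max\{x,0\}$.
\item $Y$ is the space of row vectors of length $r\ell$ over a field $\CF$, and $e_1,\ldots,e_\ell$ are its first $\ell$ unit vectors. Column vectors are regarded as linear forms on $Y$.
\item The \emph{mass} of a subset $A$ of a finite set $X$ is $|A|/|X|$. We write $\E_b[F;A]\triangleq|X|^{-1}\sum_{b\in A}F(b)$ and $\E_bF\triangleq\E_b[F;X]$.
\end{itemize}

An array code over a finite field is \emph{degraded-read-friendly} (DRF) if it has a parity-check matrix
\begin{equation}
\MH=\begin{bmatrix}\MH_1&\cdots&\MH_N\end{bmatrix}
=\begin{bmatrix}\MI&\cdots&\MI\\ \MA_1&\cdots&\MA_N\end{bmatrix},
\end{equation}
where $\MI$ is the $\ell\times\ell$ identity and each $\MA_j$ has size $(r-1)\ell\times\ell$. The code is MDS if any $r$ of the blocks $\MH_j$ form an invertible matrix. The $u$th column of $\MH_j$ is denoted by $h_{j,u}$.

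\begin{definition}
A repair process $\CP$ assigns to each node $i$ an $\ell\times r\ell$ matrix $\MM^{(i)}$ such that $\MM^{(i)}\MH_i$ is invertible. The repair of node $i$ reads from node $j$ the symbols in $S_{ij}\triangleq\{u:\MM^{(i)}h_{j,u}\ne0\}$. The access bandwidth of node $i$ and the total access bandwidth are
\begin{equation}
B_i(\CP)\triangleq\sum_{j\ne i}|S_{ij}|,\qquad B(\CP)\triangleq\sum_{i\in[N]}B_i(\CP).
\end{equation}
Let $B^*(N,r,\ell)$ and $B^*_{\max}(N,r,\ell)$ be the minima of $B(\CP)$ and of $\max_iB_i(\CP)$ over all finite fields, DRF MDS codes, and repair processes. Put $\beta(r,\ell)\triangleq\lim_{N\to\infty}B^*(N,r,\ell)/N^2$.
\end{definition}

The limit exists by Theorem~\ref{thm:limit} below.

\begin{note}
The bound $\min\{\Delta_3,\Delta_4\}$ of Wu et al.\ \cite{source} gives $\beta(2,2)\ge10/7$, and this constant is attained (see \cite{LT} and Example~\ref{ex:opt}). The case $r=\ell=2$ without the DRF requirement is treated in \cite{ZLH25,Wu2}. For other parameters, the lower bounds we know of are the cut-set bound \cite{DGW} and the field-dependent bounds of \cite{Wu1,ZLH26}. These constrain each node separately, and for $\ell\le r$ they give only $\beta(r,\ell)\ge1$. Theorem~\ref{thm:general} improves on them for all $r$ and $\ell$. Our main result, Theorem~\ref{thm:main}, extends the exact constant of \cite{source} to all sufficiently large $\ell=r$.
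\end{note}

We first replace long codes by objects that do not depend on $N$.

\begin{definition}\label{def:conf}
A \emph{configuration} over $\CF$ is a finite nonempty set $X$ of nodes with the following data for each $a\in X$.
\begin{itemize}
\item A decomposition $Y=C_{a,1}\oplus\cdots\oplus C_{a,\ell}$ into \emph{parts} of dimension $r$, with $e_u\in C_{a,u}$. Its projections are denoted by $\pi_{a,u}$.
\item An $\ell$-dimensional subspace $M_a\subseteq Y$ on which the forms $g\pi_{a,1},\ldots,g\pi_{a,\ell}$ are independent, for some linear form $g$ over an extension of $\CF$.
\end{itemize}
Put $R_{ba}\triangleq\{u:\pi_{a,u}(M_b)\ne0\}$ and $c_{ba}\triangleq|R_{ba}|-1$. The \emph{load} of $a$ is $\Lambda_a\triangleq\E_bc_{ba}$, and the \emph{excess} of the configuration is $\xi\triangleq\E_a\Lambda_a$.
\end{definition}

\begin{lemma}\label{lm:toconf}
Let $\varepsilon\in(0,1)$, and let $N$ be large in terms of $r,\ell,\varepsilon$. Every DRF MDS code of length $N$ with a repair process yields a configuration with $X\subseteq[N]$ and $|X|\ge(1-\varepsilon)N$, such that $R_{ba}=S_{ba}$ for all but at most $\varepsilon N^2$ pairs $(b,a)\in X^2$.
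\end{lemma}
\begin{IEEEproof}
We begin with a packing argument in the manner of Dudley \cite{Dudley}. Put $\delta=\varepsilon/(2r)$. Call $j$ and $j'$ \emph{far} if $S_{ij}\ne S_{ij'}$ for more than $\delta N$ indices $i$. Given $k\ge2$ pairwise far nodes, sample $s=\lceil2\delta^{-1}\ln k\rceil$ indices $i$ independently and uniformly. Two given nodes agree on the whole sample with probability at most $k^{-2}$, so some sample distinguishes all $k$ nodes.

For a column $h$, the set of sampled $i$ with $h\in\ker\MM^{(i)}$ is determined by the intersection of these kernels. That intersection is already the intersection of at most $r\ell$ of them. Hence $k\le(s+1)^{r\ell^2}$, which bounds $k$ in terms of $r,\ell,\varepsilon$.

Take a maximal family of pairwise far nodes, and assign every node to a member that is not far from it. Split each resulting cluster into $r$-sets, discarding fewer than $r$ nodes per cluster. Let $X$ be the set of remaining nodes.

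For $a$ in an $r$-set $J$, let $M_a$ be the row space of $\MM^{(a)}$, and let $C_{a,u}$ be the common kernel of the forms $h_{j,v}$ with $j\in J$ and $v\ne u$. The MDS property makes this a decomposition into parts of dimension $r$, and the DRF property gives $e_u\in C_{a,u}$. For $g=\sum_uh_{a,u}$ we have $g\pi_{a,u}=h_{a,u}$, and these forms are independent on $M_a$. Finally, $R_{ba}=\bigcup_{j\in J}S_{bj}$, which differs from $S_{ba}$ for at most $2r\delta N=\varepsilon N$ indices $b$.
\end{IEEEproof}

\begin{lemma}\label{lm:tocode}
Take a configuration over a finite field $\CF$, a length $N>r$, and a map $a:[N]\to X$. Over some finite extension of $\CF$ there is a DRF MDS code with a repair process satisfying $S_{ij}\subseteq R_{a(i)a(j)}$ for all $i,j$.
\end{lemma}
\begin{IEEEproof}
Let $\MM^{(i)}$ have row space $M_{a(i)}$. Choose $h_{j,u}$ in the $r$-dimensional space $V_{j,u}$ of forms that vanish on $C_{a(j),v}$ for all $v\ne u$. This ensures $S_{ij}\subseteq R_{a(i)a(j)}$ and $e_vh_{j,u}=0$ for $v\ne u$.

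By Definition~\ref{def:conf}, $e_uh_{j,u}$ and $\det(\MM^{(j)}\MH_j)$ are nonzero polynomials in these choices. So is the determinant of any $r$ blocks. Indeed, Rado's theorem \cite{Rado} says that a family of subspaces has independent representatives if, for every $k$, any $k$ members span dimension at least $k$. Any $k$ of the spaces $V_{j,u}$ belonging to $r$ nodes include at least $k/r$ spaces of one node, and these alone span dimension at least $k$.

Over a large extension, all these polynomials can be made nonzero at once. Rescale the columns so that $e_uh_{j,u}=1$.
\end{IEEEproof}

\begin{theorem}\label{thm:limit}
The limit $\beta(r,\ell)$ exists and equals $1+\inf\xi$, the infimum being over all configurations over finite fields.
\end{theorem}
\begin{IEEEproof}
In Lemma~\ref{lm:toconf}, $B(\CP)\ge|X|^2(1+\xi)-\ell\varepsilon N^2-\ell N$. In Lemma~\ref{lm:tocode}, a balanced map $a$ gives $B(\CP)\le(N+|X|)^2(1+\xi)$.
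\end{IEEEproof}

In both examples below, $Y$ has a basis consisting of the vectors $e_t$ and $v_{t,i}$ with $t\in[\ell]$ and $i\in[r-1]$. We write $P_t=\langle e_t,v_{t,1},\ldots,v_{t,r-1}\rangle$. For a given $t$, the elements of $[\ell]\setminus\{t\}$ are listed as $u_1,\ldots,u_n$.

\begin{example}\label{ex:piggy}
Let $\ell\le r$ and $X=[\ell]\times[r-1]$, with second indices read modulo $r-1$. For $a=(t,s)$ put
\[
M_a=\langle e_t,v_{t,s+1},\ldots,v_{t,s+n}\rangle,\qquad C_{a,u}=P_u\quad(u\ne t).
\]
Obtain $C_{a,t}$ from $P_t$ by replacing the basis vector $v_{t,s+i}$ with $v_{t,s+i}-e_{u_i}$ for each $i\in[n]$. Any $g$ with $g(e_u)=1$ for all $u$ satisfies Definition~\ref{def:conf}, because the resulting matrix is triangular with unit diagonal.

Let $b=(t',s')$. If $t'\ne t$, then $c_{ba}=0$. If $t'=t$, then $c_{ba}=|(s+[n])\cap(s'+[n])|$. Hence $\E_ac_{ba}=n^2/(\ell(r-1))$ for every $b$.

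This is a form of piggybacking \cite{RSR}, and codes with $\ell=r$ and a similar repair pattern appear in \cite{GR}. We claim no novelty for this example.
\end{example}

\begin{example}\label{ex:opt}
Let $\ell=r$. Let $Q_t$ be spanned by $e_t$ and the $n$ vectors $\sum_{u\in[r]}v_{u,i}$, $i\in[n]$. We use $r+1$ kinds of nodes.
\begin{itemize}
\item A node of kind $t\in[r]$ has $M_a=P_t$, $C_{a,t}=Q_t$, and $C_{a,u}=P_u$ for $u\ne t$.
\item A node of kind $0$ has $M_a=Q_1$ and $C_{a,u}=P_u$ for all $u$.
\end{itemize}
For kind $t\in[r]$ we have $\pi_{a,u}(v_{t,i})=-v_{u,i}$ when $u\ne t$. So Definition~\ref{def:conf} holds with the form $g$ that equals $1$ on $e_t,v_{u_1,1},\ldots,v_{u_n,n}$ and $0$ on the other basis vectors. The form for kind $1$ also serves for kind $0$.

We have $c_{ba}=n$ if $a$ and $b$ are of the same kind. We have $c_{ba}=1$ if $b$ is of kind $0$ and $a$ is of kind $t\ge2$, because $Q_1\subseteq P_1\oplus Q_t$. All other $c_{ba}$ vanish. If kind $t\in[r]$ has mass $x_t$ and kind $0$ has mass $z$, the excess is
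\begin{equation}\label{eq:Phi}
\Phi(x,z)\triangleq n\sum_{u=1}^rx_u^2+nz^2+z\sum_{u=2}^rx_u.
\end{equation}
With $\Gamma=4n^2+4n-1$, choose
\begin{equation}\label{eq:star}
x_1^*=\frac{4n-1}{\Gamma},\qquad x_2^*=\cdots=x_r^*=\frac{4n-2}{\Gamma},\qquad z^*=\frac{2n}{\Gamma}.
\end{equation}
These masses sum to $1$, and every partial derivative of $\Phi$ at this point equals $2nx_1^*$. The excess is therefore
\begin{equation}\label{eq:xir}
\xi_r\triangleq nx_1^*=1-\frac{5r-6}{4r^2-4r-1}=\frac nr-\frac{n^2}{r\Gamma}.
\end{equation}
For $r=2$ this is, to leading order, the three-class pattern behind $\Delta_3$ in \cite{source}.
\end{example}

\section{Some properties}
Fix a configuration and extend $\CF$ to its algebraic closure. For each $a$, the forms $g$ allowed in Definition~\ref{def:conf} are those at which a certain nonzero polynomial does not vanish. Hence one form $g$ serves all nodes, and we fix it. For a subspace $E\subseteq Y$, put
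\[
E'\triangleq E\cap\ker g,\qquad\text{and let}\qquad U_a\triangleq C'_{a,1}\oplus\cdots\oplus C'_{a,\ell}.
\]
Cutting by a generic hyperplane is the Dilworth truncation of matroid theory \cite{Lovasz}. Here it removes the one symbol that every helper has to supply.

\begin{lemma}\label{lm:trunc}
For all $a,b\in X$ and $u\in[\ell]$, we have $\dim M'_a=n$, $\dim C'_{a,u}=r-1$, and $Y'=M'_a\oplus U_a$. The image of $M'_b$ in $Y'/U_a$ has dimension at most $c_{ba}$.
\end{lemma}
\begin{IEEEproof}
The map $(g\pi_{a,u})_{u\in[\ell]}:Y\to\CF^\ell$ has kernel $U_a$ and is bijective on $M_a$. Its coordinates sum to $g$, so $Y'$ is the preimage of the vectors with coordinate sum zero. This proves the first three claims. The image of $M'_b$ consists of vectors supported on $R_{ba}$ with coordinate sum zero, which proves the last.
\end{IEEEproof}

The next lemma uses a Harder--Narasimhan filtration \cite{HN}. Related rank bounds for complex block matrices were obtained by scaling in \cite{DGOS}. The argument below works in every characteristic.

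\begin{lemma}\label{lm:HN}
Let $\alpha_b\ge0$ be weights on $X$. Let $Y_0\subseteq Y'$ have dimension $D$ and contain every $M'_b$ with $\alpha_b>0$. There are numbers $\lambda_1\ge\cdots\ge\lambda_D\ge0$ and subspaces $Z(\tau)\subseteq Y_0$, decreasing in $\tau>0$, with $\dim Z(\tau)=|\{i:\lambda_i\ge\tau\}|$ and the following properties. Write
\[
h(E)\triangleq\int_0^\infty\dim(E\cap Z(\tau))\,d\tau,\qquad\Lambda^\alpha_a\triangleq\sum_b\alpha_bc_{ba}.
\]
\begin{enumerate}
\item[(a)] $\sum_i\lambda_i=n\sum_b\alpha_b$ and $\sum_b\alpha_b\dim(M'_b\cap Z(\tau))=\sum_{\lambda_i\ge\tau}\lambda_i$. Consequently, $\sum_b\alpha_bh(M'_b)=\sum_i\lambda_i^2$.
\item[(b)] If $\alpha_a>0$, then $M'_a\subseteq Z(\tau)$ for $\tau=\sum_{b:M_b=M_a}\alpha_b$.
\item[(c)] If $\alpha_a>0$, then $\Lambda^\alpha_a\ge h(M'_a)$.
\item[(d)] $\sum_{a:\alpha_a>0}\alpha_a/\Lambda^\alpha_a\le D/n^2$.
\end{enumerate}
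\end{lemma}
\begin{IEEEproof}
The function $\mu(E)=\sum_b\alpha_b\dim(M'_b\cap E)$ takes finitely many values and satisfies
\begin{equation}\label{eq:super}
\mu(E+F)+\mu(E\cap F)\ge\mu(E)+\mu(F).
\end{equation}
Start from $Z_0=0$. Until $Y_0$ is reached, choose $Z_k$ with $Z_{k-1}\subsetneq Z_k\subseteq Y_0$ so as to maximize
\[
\omega_k=\frac{\mu(Z_k)-\mu(Z_{k-1})}{\dim Z_k-\dim Z_{k-1}}.
\]
By maximality, the $\omega_k$ are nonincreasing. Let the $\lambda_i$ list each $\omega_k$ with multiplicity $\dim(Z_k/Z_{k-1})$. Let $Z(\tau)$ be the last $Z_k$ with $\omega_k\ge\tau$, or $0$ if there is none. Telescoping gives the first two identities in (a), and integration over $\tau$ gives the third.

Put $d_k(E)=\dim(E\cap Z_k)-\dim(E\cap Z_{k-1})$, so that $h(E)=\sum_k\omega_kd_k(E)$.

For (b), take the least $k$ with $M'_a\subseteq Z_k$. Adding $M'_a$ to $Z_{k-1}$ raises the dimension by $d_k(M'_a)>0$, and it raises $\mu$ by at least $\tau d_k(M'_a)$. Hence $\omega_k\ge\tau$.

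For (c), let $E\subseteq Y_0$. By \eqref{eq:super} and maximality,
\[
\mu(E\cap Z_k)-\mu(E\cap Z_{k-1})\le\mu\big((E\cap Z_k)+Z_{k-1}\big)-\mu(Z_{k-1})\le\omega_kd_k(E).
\]
Thus $\mu(E)\le h(E)$, with equality for $E=Y_0$. Now take $E=U_a\cap Y_0$, which meets $M'_a$ trivially. Lemma~\ref{lm:trunc} gives
\[
\Lambda^\alpha_a\ge\mu(Y_0)-\mu(E)\ge h(Y_0)-h(E)\ge h(M'_a).
\]

For (d), parts (b) and (c) and the Cauchy--Schwarz inequality give
\[
n^2/\Lambda^\alpha_a\le\sum_{k:\omega_k>0}d_k(M'_a)/\omega_k.
\]
Multiply by $\alpha_a$ and sum, using $\sum_a\alpha_ad_k(M'_a)=\omega_k\dim(Z_k/Z_{k-1})$.
\end{IEEEproof}

\begin{theorem}\label{thm:general}
For all $r,\ell\ge2$,
\begin{equation}\label{eq:general}
\beta(r,\ell)\ge1+\frac{(\ell-1)^2}{r\ell-1}.
\end{equation}
If $\ell\le r$, then also $\beta(r,\ell)\le1+\dfrac{(\ell-1)^2}{r\ell-\ell}$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lm:HN} with $\alpha_b=1/|X|$ and $Y_0=Y'$. Parts (a) and (c) give $\xi\ge\sum_i\lambda_i^2\ge n^2/(r\ell-1)$. Both claims now follow from Theorem~\ref{thm:limit} and Example~\ref{ex:piggy}.
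\end{IEEEproof}

\begin{note}
The proof of \eqref{eq:general} does not use the condition $e_u\in C_{a,u}$. The next section determines what that condition costs when $\ell=r$ is large.
\end{note}

\section{Lower bound on $B(\CP)$ for $\ell=r$}
From now on $\ell=r$, so $n=r-1$. Then $c_{ba}=0$ exactly when $M_b$ is a part of $a$. Also $c_{ba}=n$ when $M_b=M_a$. In particular, $M_a$ is never a part of $a$.

For a subspace $P$, let $m(P)$ be the mass of $\{b:M_b=P\}$. We say that $P$ has \emph{color} $u$ if $P=C_{a,u}$ for some $a$. Such a subspace contains $e_u$ and no other $e_v$, so its color is unique. This is our only use of the DRF property. A node $a$ has color $u$ if $M_a$ does.

Colors alone settle the case of the worst node.

\begin{theorem}\label{thm:worst}
For every $r\ge2$, $\lim_{N\to\infty}B^*_{\max}(N,r,r)/N=2-1/r$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Example~\ref{ex:piggy} and Lemma~\ref{lm:tocode}. Suppose the lower bound fails. By Lemma~\ref{lm:toconf} and Markov's inequality, there is a fixed $\varphi\in(0,n/r)$ and there are configurations in which the nodes $b$ with $\E_ac_{ba}\le\varphi$ have mass arbitrarily close to $1$. Call their subspaces $M_b$ \emph{cheap}.

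Let $s(P)$ be the mass of the nodes that have $P$ as a part. The values $s(P)$ sum to at most $1$ within each color. A cheap $P$ satisfies
\[
\varphi\ge nm(P)\qquad\text{and}\qquad\varphi\ge1-s(P)+(n-1)m(P).
\]
Hence $s(P)>0$, and $P$ has a color.

If a color has just one cheap subspace, its mass is at most $\varphi/n$. If a color has $k\ge2$ cheap subspaces of total mass $x$, then
\[
(n-1)x\le1-k(1-\varphi)\le2\varphi-1<(n-1)\varphi/n.
\]
This is impossible for $n=1$, and otherwise it gives $x<\varphi/n$. The cheap subspaces thus have total mass at most $r\varphi/n<1$, a contradiction.
\end{IEEEproof}

The total bandwidth is harder, because nodes with expensive repair may be balanced by nodes with cheap repair. Call a sequence of configurations \emph{critical} if $r\to\infty$ along it and $\xi\le\xi_r$ throughout. All $o(\cdot)$ terms refer to such a sequence and are uniform over nodes and positions. Recall that $\xi_r<1$.

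\begin{lemma}\label{lm:single}
In a critical sequence, there is a node $a$ for which $\{b:c_{ba}\ge1\}$ has mass $o(1)$.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lm:HN}(d) with uniform weights gives $\E_a\Lambda_a^{-1}\le1+2/n$. Hence $\E_a(\Lambda_a-1)^2/\Lambda_a\le2/n$, and so
\begin{equation}\label{eq:conc}
\Lambda_a\le1+o(1)\quad\text{outside a set of mass }o(1).
\end{equation}

Suppose that, along a subsequence, $\{b:c_{ba}\ge1\}$ has mass at least $\eta$ for every $a$, where $\eta\in(0,\frac12]$ is fixed. Put
\[
\delta=\eta^2,\qquad p=\exp(-\delta),\qquad\kappa=\lceil3/\delta\rceil.
\]
Choose a node $j$ that minimizes $\E_b\min\{c_{bj},\kappa\}$, and let $f\in[\eta,1]$ be the minimum. Put $k_b=1+\min\{c_{bj},\kappa\}$, so that $\E_bk_b=1+f$. Let $A=\{b:c_{bj}<\kappa\}$.

Call a position $u\in[r]$ \emph{heavy} if $\{b\in A:u\in R_{bj}\}$ has mass greater than $r^{-1/2}$. There are at most $\kappa\sqrt r$ heavy positions. For $b\in A$, let $T_b$ be the set of positions in $R_{bj}$ that are not heavy.

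Form a random set $T$ containing all heavy positions, and each other position independently with probability $p$. Put $\alpha_b=p^{-|T_b|}/|X|$ if $b\in A$ and $T_b\subseteq T$, and $\alpha_b=0$ otherwise. Apply Lemma~\ref{lm:HN}(d) with $Y_0=(\bigoplus_{u\in T}C_{j,u})'$, which has dimension at most $r|T|$. Take expectations, using Jensen's inequality conditionally on $T_a\subseteq T$. We obtain
\begin{equation}\label{eq:local}
\E_a[1/\bar\Lambda_a;A]\le p+o(1),\qquad\text{where }\ \bar\Lambda_a=\E_b\big[p^{-|T_a\cap T_b|}c_{ba};A\big].
\end{equation}

Fix $a\in A$. The nodes $b\in A$ with $T_a\cap T_b\ne\emptyset$ have mass at most $\kappa r^{-1/2}$. By the minimality of $f$, all other nodes contribute at least $f-\kappa^2r^{-1/2}$ to $\Lambda_a$. Hence
\[
\bar\Lambda_a\le\Lambda_a+(p^{-k_a}-1)(\Lambda_a-f+\kappa^2r^{-1/2}).
\]
Put $\psi(s)=1/(f+(1-f)\exp s)$. Together with \eqref{eq:conc} and \eqref{eq:local}, this gives
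\begin{equation}\label{eq:psi}
\E_a[\psi(\delta k_a);A]\le p+o(1).
\end{equation}

For $s\ge0$ we have $-d\psi/ds=\rho/(f+\rho)^2$ with $\rho=(1-f)\exp s\ge1-f$. This is at most $1-f$ if $f\le\frac12$, and at most $1/(4f)$ otherwise. In both cases it is at most $\theta=(1-\delta)/(1+f)$. Thus $\psi(s)\ge1-\theta s$.

Since $\theta\ge3/8$, we have $1-\theta\delta k_a<0$ for $a\notin A$. The left side of \eqref{eq:psi} is therefore at least $\E_a(1-\theta\delta k_a)=1-\delta+\delta^2$. But $p\le1-\delta+\delta^2/2$, a contradiction.
\end{IEEEproof}

For a node $a$ of color $u$, define
\[
y_a\triangleq1-m(M_a)-\sum_{v\ne u}m(C_{a,v}),\qquad w_a\triangleq\E_b\big[(c_{ba}-1)^+;M_b\ne M_a\big].
\]
Both are nonnegative, and
\begin{equation}\label{eq:load}
\Lambda_a=nm(M_a)+y_a-m(C_{a,u})+w_a.
\end{equation}

Assume that some node has a color. By Lemma~\ref{lm:single}, this holds eventually in a critical sequence. Among the colored nodes, choose $a_0$ to minimize $y_a+w_a/2$, and let $t$ be its color. Put
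\[
P_t=M_{a_0},\qquad P_u=C_{a_0,u}\quad(u\ne t),\qquad C=C_{a_0,t}.
\]
Each $P_u$ has color $u$, and Lemma~\ref{lm:trunc} gives
\begin{equation}\label{eq:Pi}
Y'=C'\oplus\Pi,\qquad\text{where }\ \Pi\triangleq P'_1\oplus\cdots\oplus P'_r.
\end{equation}
The following notation is used for the rest of the section.
\begin{itemize}
\item $X_u=\{b:M_b=P_u\}$ has mass $x_u$. The positions are relabeled so that $x_1\ge\cdots\ge x_r$.
\item $X_0$ is the set of remaining nodes. Its mass is $y=y_{a_0}$, and $\sigma=1-y=\sum_ux_u$.
\item $i_b=\dim(M'_b\cap\Pi)$ and $W=\sum_{u=1}^r\E_a[\Lambda_a-nx_u;X_u]$.
\item $\lambda_i$, $Z(\tau)$, and $h$ come from Lemma~\ref{lm:HN} with $\alpha_b=1/|X|$ and $Y_0=Y'$.
\item The $r^2-1=n(r+1)$ numbers $\lambda_i$ are cut into consecutive blocks of length $n$. The block averages are $z_1\ge\cdots\ge z_r\ge z$, so that $\sum_uz_u+z=1$.
\end{itemize}

\begin{lemma}\label{lm:master}
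We have $z_u\ge x_u$ for all $u\in[r]$, and
\begin{equation}\label{eq:master}
\xi\ge W+nz^2+n\sum_{u=1}^r(x_u^2-x_uz_u+z_u^2).
\end{equation}
If $x_r>0$, then $L\triangleq|\{i:\lambda_i<x_r\}|$ satisfies
\begin{equation}\label{eq:L}
nz\ge(n-L)x_r\qquad\text{and}\qquad Lz\ge\E_b(L-i_b)^+.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $x_s>0$, then $Z(x_s)\supseteq P'_1\oplus\cdots\oplus P'_s$ by Lemma~\ref{lm:HN}(b). Hence $z_s\ge\lambda_{ns}\ge x_s$.

Since the $P'_u$ are independent, for every $s$ we have
\[
\sum_{u\le s}h(P'_u)\le\int_0^\infty\min\{ns,\dim Z(\tau)\}\,d\tau=n\sum_{u\le s}z_u.
\]
Summation by parts gives $\sum_ux_uh(P'_u)\le n\sum_ux_uz_u$. By Lemma~\ref{lm:HN}(a) and (c),
\[
\E_a[\Lambda_a;X_0]\ge\sum_i\lambda_i^2-\sum_ux_uh(P'_u)\ge nz^2+n\sum_u(z_u^2-x_uz_u).
\]
The nodes outside $X_0$ contribute $W+n\sum_ux_u^2$ to $\xi$. This proves \eqref{eq:master}.

The space $Z=Z(x_r)$ contains $\Pi$ and has codimension $L$ in $Y'$, so $L\le n$. The last block contains $n-L$ numbers that are at least $x_r$, which gives the first inequality in \eqref{eq:L}. The $L$ smallest $\lambda_i$ have sum at most $Lz$. By Lemma~\ref{lm:HN}(a), this sum equals $\E_b\dim((M'_b+Z)/Z)$. Since $M'_b+\Pi$ has codimension $i_b$ in $Y'$, each of these dimensions is at least $(L-i_b)^+$.
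\end{IEEEproof}

\begin{lemma}\label{lm:stable}
Put $\bar w=\E_a[w_a;X\setminus X_0]$. In a critical sequence,
\[
y=o(1),\qquad x_u=\frac{1+o(1)}r,\qquad z=\frac{1+o(1)}{2r},\qquad w_{a_0}+\bar w=o(1/r).
\]
\end{lemma}
\begin{IEEEproof}
Let $j$ be the node given by Lemma~\ref{lm:single}. The set $A=\{a:c_{aj}=0\}$ has mass $1-o(1)$. Its nodes are colored and use at most $r$ different subspaces. Hence $\E_a[nm(M_a);A]\ge1-o(1)$ by the Cauchy--Schwarz inequality.

Since $\xi<1$, some $a\in A$ has $\Lambda_a-nm(M_a)=o(1)$. Moreover, $nm(P)^2\le\xi$ gives $m(P)=o(1)$ for every $P$. By \eqref{eq:load}, $y_a+w_a=o(1)$. The choice of $a_0$ then gives $y=o(1)$.

Now let $a\in X_u$ with $u\in[r]$. By \eqref{eq:load} and the choice of $a_0$,
\[
\Lambda_a-nx_u\ge y-m(C_{a,u})+(w_{a_0}+w_a)/2.
\]
The space $C_{a,u}$ has color $u$ and differs from $P_u$. Thus $m(C_{a,u})$ is at most the mass of the nodes of color $u$ in $X_0$, and these masses sum to at most $y$. Therefore
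\[
W\ge(\sigma-x_1)y+(\sigma w_{a_0}+\bar w)/2.
\]

Put $\nu=\big(\sum_u(x_u-\sigma/r)^2\big)^{1/2}$. Then $x_1\le\sigma/r+\nu$, and
\begin{align*}
\sum_u(x_u^2-x_uz_u+z_u^2)&=\frac34\sum_ux_u^2+\sum_u\Big(z_u-\frac{x_u}2\Big)^2\\
&\ge\frac34\Big(\frac{\sigma^2}r+\nu^2\Big)+\frac1r\Big(\frac{1+y}2-z\Big)^2.
\end{align*}
Insert these estimates into \eqref{eq:master}, and use $\frac34\sigma^2+\sigma y+\frac14(1+y)^2=1$. This gives
\begin{align*}
\xi&\ge\frac nr-(1+y)z+nz^2+\frac{3n}4\nu^2-y\nu+\frac{\sigma w_{a_0}+\bar w}2\\
&=\frac nr-\frac{(1+y)^2}{4n}-\frac{y^2}{3n}+n\Big(z-\frac{1+y}{2n}\Big)^2+\frac{3n}4\Big(\nu-\frac{2y}{3n}\Big)^2+\frac{\sigma w_{a_0}+\bar w}2.
\end{align*}
By \eqref{eq:xir}, $\xi\le\frac nr-\frac{1+o(1)}{4r}$. Since $y=o(1)$, each of the last three terms is $o(1/r)$. In particular $\nu=o(1/r)$, and all the claims follow.
\end{IEEEproof}

The next lemma sharpens the estimate on $y$. A node of $X_0$ with large $i_b$ forces some helpers to read many symbols, and Lemma~\ref{lm:stable} leaves little room for that.

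\begin{lemma}\label{lm:ysmall}
In a critical sequence, $y\le(1+o(1))/(2r)$.
\end{lemma}
\begin{IEEEproof}
For $u\in[r]$ and $b\notin X_u$, let $s_{b,u}$ be the mean of $(c_{ba}-1)^+$ over $a\in X_u$. Then $\bar w=\sum_ux_u\E_b[s_{b,u};X\setminus X_u]$, so Lemma~\ref{lm:stable} gives
\begin{equation}\label{eq:s}
\sum_{u=1}^r\E_b[s_{b,u};X\setminus X_u]=o(1).
\end{equation}
The number $s_{b,u}$ depends on $b$ only through $M_b$. Hence
\begin{equation}\label{eq:s2}
s_{b,u}=o(r)\qquad\text{for }b\in X_v,\ v\in[r]\setminus\{u\}.
\end{equation}

We claim that $\E_b[i_b;X_0]=o(1)$. A node $b\in X_0$ cannot have $R_{ba_0}=\{u\}$ with $u\ne t$. This leaves three cases.

\emph{Case 1: $|R_{ba_0}|\ge3$.} These nodes have mass at most $w_{a_0}$, so they contribute at most $nw_{a_0}=o(1)$.

\emph{Case 2: $R_{ba_0}=\{u,v\}$ with $u,v,t$ distinct.} The space $P'_u\oplus P'_v$ has codimension $1$ in $(P_u\oplus P_v)'$. Hence $E=M'_b\cap(P'_u\oplus P'_v)$ has dimension at least $n-1$. Let $E_u$ and $E_v$ be its projections to the two summands.

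Take $a\in X_u$ and $j\in X_v$. The space $E_u\subseteq M'_a$ embeds in $Y'/U_a$, and $E_u\subseteq M'_b+M'_j$. Lemma~\ref{lm:trunc} gives $\dim E_u\le c_{ba}+c_{ja}$. Averaging over $a$ and using \eqref{eq:s2}, we get $\dim E_u\le s_{b,u}+o(r)$. The same holds for $v$. Thus $n-1\le s_{b,u}+s_{b,v}+o(r)$, and for large $r$,
\[
i_b\le n\le2(s_{b,u}+s_{b,v}).
\]

\emph{Case 3: $R_{ba_0}\subseteq\{t,v\}$ for some $v\ne t$.} The space $(C\oplus P_v)'$ has dimension $2n+1$ and contains $C'$. By \eqref{eq:Pi}, its intersection with $\Pi$ has dimension at most $n+1$. That intersection contains both $P'_v$ and $M'_b\cap\Pi$. Hence $\dim(M'_b\cap P'_v)\ge i_b-1$. By Lemma~\ref{lm:trunc}, $c_{ba}\ge i_b-1$ for every $a\in X_v$, and so $i_b\le2+s_{b,v}$.

The claim follows from the three cases, \eqref{eq:s}, and $y=o(1)$.

By Lemma~\ref{lm:stable}, the first inequality in \eqref{eq:L} gives $L\ge(\frac12-o(1))n$. The second gives $Lz\ge Ly-\E_b[i_b;X_0]$. Therefore $y\le z+o(1/r)$.
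\end{IEEEproof}

The last step has no error terms and holds for every $r\ge2$.

\begin{lemma}\label{lm:exact}
If $y<x_r$ and $y\le x_1^*$, then $\xi\ge\xi_r$.
\end{lemma}
\begin{IEEEproof}
Put $d_u=z_u-x_u\ge0$ and $d=\sum_ud_u=y-z$. Since $z\le y<x_r$, the first inequality in \eqref{eq:L} gives $L\ge1$. The second then shows that $G=\{b:i_b=0\}$ has mass at most $z$.

Let $a\in X_u$ with $u\in[r]$. If some $P_v$ with $v\ne u$ is not a part of $a$, then $\Lambda_a-nx_u\ge x_v>y$. Otherwise $C_{a,v}=P_v$ for all $v\ne u$, and \eqref{eq:load} gives $\Lambda_a-nx_u\ge y-m(C_{a,u})$. In this case $C'_{a,u}\cap\Pi=0$ by Lemma~\ref{lm:trunc}, so $m(C_{a,u})$ is at most the mass of the nodes of color $u$ in $G$.

Summing over $a$ and $u$ gives $W\ge\sigma y-x_1z$. By \eqref{eq:master} and \eqref{eq:Phi},
\begin{equation}\label{eq:final}
\xi\ge\Phi(x,z)+\sigma d+n\sum_ud_u(x_u+d_u).
\end{equation}

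The coordinates of $(x,z)$ sum to $1-d$. Write $(x,z)=(1-d)(x^*,z^*)+(\zeta,\zeta_0)$, where the coordinates of the last vector sum to zero. All partial derivatives of $\Phi$ at $(x^*,z^*)$ are equal, so
\[
\Phi(x,z)=(1-d)^2\xi_r+\Phi(\zeta,\zeta_0)\ge(1-d)^2\xi_r+\Big(n-\frac14\Big)\sum_{u=1}^r\zeta_u^2.
\]
Here we used $\zeta_0^2+\zeta_0\zeta_u\ge-\zeta_u^2/4$ for $u=2,\ldots,r$. Similarly,
\[
d_u(x_u+d_u)\ge(1-d)x_2^*d_u-\zeta_u^2/4.
\]
Since $n-\frac14\ge\frac n4$ and $\xi_r=nx_1^*\ge nx_2^*$, \eqref{eq:final} yields
\begin{align*}
\xi-\xi_r&\ge d\big[1-y+nx_2^*-2nx_1^*+d(\xi_r-nx_2^*)\big]\\
&\ge d\,(x_1^*-y)\ge0.
\end{align*}
The second line uses $1+nx_2^*-2nx_1^*=x_1^*$, which follows from \eqref{eq:star}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
There is an absolute constant $r_0$ such that, for every $r\ge r_0$,
\begin{equation}\label{eq:main}
\beta(r,r)=2-\frac{5r-6}{4r^2-4r-1}.
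\end{equation}
The right side is an upper bound on $\beta(r,r)$ for every $r\ge2$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Example~\ref{ex:opt} and Theorem~\ref{thm:limit}. If \eqref{eq:main} failed for infinitely many $r$, Theorem~\ref{thm:limit} would give a critical sequence with $\xi<\xi_r$ throughout. Along it, $x_r$ and $x_1^*$ are both $(1+o(1))/r$ by Lemma~\ref{lm:stable} and \eqref{eq:star}, while $y\le(1+o(1))/(2r)$ by Lemma~\ref{lm:ysmall}. Lemma~\ref{lm:exact} then gives $\xi\ge\xi_r$ for large $r$, a contradiction.
\end{IEEEproof}

\section{Numerical results}
Table~\ref{tbl} lists the lower bound \eqref{eq:general} and the better of the upper bounds in Theorems~\ref{thm:general} and~\ref{thm:main}. For all $2\le\ell\le r$, the two bounds on $\beta(r,\ell)-1$ differ by a factor of less than $r/(r-1)$.

\begin{table}[ht]\centering
\caption{Bounds on $\beta(r,\ell)$, rounded to three decimals.}\label{tbl}
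\begin{tabular}{|c|c|c|c|c|c|}\hline
$(r,\ell)$&$(3,3)$&$(4,3)$&$(4,4)$&$(8,4)$&$(16,8)$\\\hline\hline
Earlier lower bound&1&1&1&1&1\\\hline
Lower bound \eqref{eq:general}&1.500&1.364&1.600&1.290&1.386\\\hline
Upper bound&1.609&1.444&1.702&1.321&1.408\\\hline
\end{tabular}
\end{table}

Equality \eqref{eq:main} also holds at $r=2$, by the lower bound of \cite{source}. We have not estimated $r_0$, and we do not prove \eqref{eq:main} for $3\le r<r_0$.

\end{document}
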